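# Consistency, sparse-data bias and inference for two-stage propensity score matching in case–control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity score matching was recently adapted to case–control studies by Liu et al., whose two-stage procedure passes matching weights from untreated controls to untreated cases. They proved consistency for a score with finitely many values and exact matching. In this paper, we first prove consistency for an arbitrary score distribution when the first stage uses nearest neighbors. The score may be learned in-sample and the weights may be unbounded. For continuous scores we also allow a positive first-stage radius, and we show that our conditions on the radii and on overlap are sharp. We then derive the limiting distribution under logistic regression with data-driven radii. With $n$ controls and second-stage radius $\rho_2$, the estimator has a bias of order $1/(n\rho_2)$, whose constant we find for bounded covariates. In that setting, among radii $\rho_2=o(n^{-1/4})$, the usual normal limit holds if and only if $\sqrt n\rho_2\to\infty$. Finally, we remove the leading bias and determine which bootstrap intervals are valid.

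**Key words**: Propensity scores, case–control studies, radius matching, sparse-data bias, bootstrap

## Introduction

Propensity scores reduce confounder adjustment to a comparison along one dimension.<sup>1</sup> In case–control (CC) studies they can be estimated from the controls, provided that the controls represent the conditional exposure distribution of the source population.<sup>2,3</sup> This condition, called control exchangeability, underlies inverse probability of treatment weighting (IPTW) and doubly robust estimation in these designs.<sup>3,4</sup> Liu et al.<sup>5</sup> used it to construct a two-stage matching estimator of the marginal risk ratio among the treated (mRRT). Their Theorem 1 states consistency. Its proof takes the score to be finite-valued and the radius to be zero, and it gives no rate or limiting distribution. We know of no further theory for this estimator.

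More is known about one-stage matching in cohorts. Normal limits with an estimated score were obtained by Abadie and Imbens<sup>6</sup> and He and Han<sup>7</sup> after discretizing the fitted coefficients. Kormos et al.<sup>8</sup> used sample splitting and showed that calipers of order $(\log n)/n$ give root-$n$ inference. Viel<sup>9</sup> gave rates for nearest-neighbor matching on unbounded supports. The bootstrap fails for a fixed number of nearest neighbors<sup>10</sup> and is consistent when that number grows.<sup>11</sup>

These results do not carry over to two stages. Matching weights estimate density ratios,<sup>12</sup> and the two-stage estimator multiplies two such estimates built on the same untreated controls. Their errors are correlated, which creates a bias. Related second-order biases occur in other semiparametric estimators,<sup>13,14</sup> and Cattaneo and Jansson<sup>13</sup> showed for kernel-based estimators that some bootstrap intervals correct them. The epidemiological counterpart is sparse-data bias.<sup>15</sup>

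In this paper, we extend the theorem of Liu et al. to general scores, with sharp conditions on the radii and on overlap. We then give an expansion of the estimator that includes its sparse-data bias. This yields a normal limit, the exact lower threshold for the radius, a bias correction, and bootstrap theory. None of the results requires sample splitting or discretization.

## Methodology

### Case–control design

Let $\boldsymbol C$ denote the confounders, $A$ the binary treatment and $Y$ the outcome. We observe $n=N_0$ i.i.d. controls $(\boldsymbol C,A)$ with law $P$ and, independently, $N_1$ i.i.d. cases with law $Q$. Put $N=N_0+N_1$ and assume $n/N_1\to\tau\in(0,\infty)$. A test-negative sample has this form conditionally on the outcomes. Hats on measures denote empirical versions, and $\nu(\varphi)=\int\varphi\,d\nu$.

Let $\pi=P(A=1\mid\boldsymbol C)$ and $\Pi=\operatorname{logit}\pi$. The untreated controls, treated controls and untreated cases have covariate measures
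$$P_0(E)=P(\boldsymbol C\in E,A=0),\quad P_1(E)=P(\boldsymbol C\in E,A=1),\quad P_2(E)=Q(\boldsymbol C\in E,A=0).$$
The target is
$$\psi=\frac{Q(A=1)}{D},\qquad D=\int e^{\Pi}\,dP_2 .$$
We assume throughout that $\pi<1$, $P_2\ll P_0$, $Q(A=1)>0$ and $0<D<\infty$. We allow $\pi=0$.

Under control exchangeability, $\pi$ is the population propensity score. The numerator and denominator of $\psi$ are then $\mathbb E\{\pi\,\mathbb P(Y=1\mid A=a,\boldsymbol C)\}/\mathbb P(Y=1)$ for $a=1$ and $a=0$, so $\psi=\psi_{mRRT}$. If control exchangeability is only a rare-outcome approximation, our results still hold for $\psi$.

### Estimator

The procedure of Liu et al. uses a fitted logit score $\hat\Pi$ and radii $\rho_1,\rho_2\ge0$.

*First stage.* Each treated control divides one unit of weight equally among the untreated controls within distance $\rho_1$. If there are none, it uses the nearest ones, so $\rho_1=0$ is nearest-neighbor matching. Let $m_l$ be the total weight received by untreated control $l$.

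*Second stage.* Let $L_k$ be the set of untreated controls within distance $\rho_2$ of untreated case $k$. The case receives weight $m_k=\sum_{l\in L_k}m_l/|L_k|$, or zero if $L_k$ is empty.

The estimator is
$$\hat\psi=\frac{\hat Q(A=1)}{\hat D},\qquad \hat D=\frac1{N_1}\sum_{\text{untreated cases }k}m_k .$$

### Consistency

Suppose that $\hat\Pi$ belongs to a nonrandom class $\mathcal F_n$ of real functions of $\boldsymbol C$, subject to the usual measurability conditions. The fitted score and the radii may depend on all of the data. Let $\mu_i$ be the image of $P_i$ under $\hat\Pi$. Throughout, $M$ is a fixed constant.

**Condition 1 (overlap).** There are $a,b\in(0,1]$ with $a+b>1$ such that $P_1(E)\le MP_0(E)^a$ and $P_2(E)\le MP_0(E)^b$ for all $E=\{G\in U\}$, with $G\in\mathcal F_n$ and $U$ Borel.

**Condition 2 (fitted score).** The class $\mathcal F_n$ induces at most $e^{v_n}$ orderings, ties allowed, on any $2N$ points, where $\log n\le v_n=o(n^{1-1/(a+b)})$. Also $\int|\hat\pi-\pi|\,dP\to0$ in probability, where $\hat\pi=\operatorname{logit}^{-1}\hat\Pi$.

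**Condition 3 (radii).** In probability, $\rho_1\to0$ and $\rho_2\to0$. Either $n\rho_2\to\infty$ in probability, or the participants' fitted scores take $o_p(n)$ distinct values.

By Hölder's inequality, Condition 1 holds if $dP_1/dP_0\in L^p(P_0)$ and $dP_2/dP_0\in L^q(P_0)$ with $1/p+1/q<1$. Linear scores in $d_n$ features have $v_n=O(d_n\log n)$. No convergence rate is required of $\hat\pi$.

**Theorem 1.** *Under Conditions 1–3, $\hat\psi\to\psi$ in probability in each of the following cases.*

*(a) $\rho_1=0$.*

*(b) $n\rho_2\to\infty$ and, on each bounded interval, $\mu_0$ and $\mu_2$ converge in total variation to fixed measures with Lebesgue densities. These limits are in probability.*

Part (a) contains the setting of Liu et al. For functions constant on a fixed finite partition, Condition 1 holds with $a=b=1$, one can take $v_n=\log n$, and $\rho_2=0$ is allowed.

**Proposition 1.**

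*(i) Suppose deterministic radii violate one of $\rho_1\to0$, $\rho_2\to0$ and $n\rho_2\to\infty$. Then $\hat\psi$ is inconsistent for some law with bounded density ratios and a known, bounded score that has a density.*

*(ii) Theorem 1(a) fails for $a=b=1/2$, even with a known score.*

*(iii) Conditions 1–3 alone do not suffice when $\rho_1>0$. They can hold with $\sup|\hat\Pi-\Pi|=O(n^{-1/2})$ while $\hat\psi\to18\psi/19$.*

Thus the three conditions in (i) are necessary and sufficient for consistency over all the laws covered by Theorem 1(b). The proofs are in Appendices B and C.

### Inference

We now take $\hat\Pi=\hat\theta^\top X$, where $X=X(\boldsymbol C)\in\mathbb R^d$ and $\hat\theta$ is the logistic maximum likelihood estimator computed from the controls.

**Condition 4.** We have $\Pi=\theta_0^\top X$. The vector $X$ is sub-Gaussian under $P$ and $Q$, and $\mathcal I=P\{\pi(1-\pi)XX^\top\}$ is nonsingular. For $\theta$ in a closed ball $\Theta$ about $\theta_0$, the images of $P_0,P_1,P_2$ under $\theta^\top X$ have densities $f_\theta$, $w_\theta f_\theta$ and $g_\theta f_\theta$. For each $T\ge1$, the functions $\sqrt{f_\theta(t)}$, $w_\theta(t)$ and $g_\theta(t)$ are bounded and Lipschitz on $\Theta\times[-T,T]$, with constant $Me^{MT}$.

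**Condition 5.** The vector $X$ is bounded. For some $\alpha>0$ and all $\zeta\in(0,1)$ and $\theta\in\Theta$, the set $\{0<f_\theta\le\zeta\}$ is covered by $M$ intervals of length $M\zeta^\alpha$.

Condition 4 covers Gaussian control covariates with a nonconstant linear score, when $dP_2/dP_0$ is proportional to a log-linear or logistic function. For an example of both conditions, take $X=(1,C_1,C_2)$ and a Lipschitz $dP_2/dP_0$. Among untreated controls, let $C_1$ be Beta$(3,3)$ and let $C_2$ be an independent binary variable whose coefficient is positive and smaller than that of $C_1$.

The radii may be selected from the data in any way, for example by balance diagnostics. We require only that, for some $\epsilon>0$ and with probability tending to one,
$$n^{-1+\epsilon}\le\rho_2\le n^{-\epsilon},\qquad 0\le\rho_1\le M\rho_2. \tag{1}$$

Put $\dot D=\int e^\Pi X\{dP_2-g_{\theta_0}(\Pi)\,dP_0\}$ and define the centered functions
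$$\phi^{case}=A-\psi(1-A)e^\Pi,\qquad \phi^{ctrl}=(A-\pi)\Big\{\frac{g_{\theta_0}(\Pi)}{1-\pi}+\dot D^\top\mathcal I^{-1}X\Big\}.$$
The linear term and its limiting variance are
$$Z_n=\frac{\hat Q(\phi^{case})-\psi\hat P(\phi^{ctrl})}{D},\qquad \sigma^2=\frac{\tau\operatorname{Var}_Q\phi^{case}+\psi^2\operatorname{Var}_P\phi^{ctrl}}{D^2}.$$
Let $\rho_+$ and $\rho_-$ be the larger and the smaller radius. The bias term is
$$B_n=\frac{\psi\,\kappa J}{2Dn\rho_2},\qquad J=\int_{\{f_{\theta_0}>0\}}e^tg_{\theta_0}(t)\,dt,\qquad \kappa=\frac{\rho_2(3\rho_+-\rho_-)}{3\rho_+^2}.$$
In particular, $\kappa=1$ when $\rho_1=0$ and $\kappa=2/3$ when $\rho_1=\rho_2$.

Let $\hat\psi^c$ be the estimator with corrected weights $m_k=\sum_{l\in L_k}m_l/(|L_k|+\kappa)$. This is an analogue of Jewell's add-one correction for $2\times2$ tables.<sup>16</sup> For the bootstrap, we resample cases and controls separately, refit the score and keep the radii. This gives $\hat\psi^*$, and $Z_n^*$ denotes $Z_n$ computed from the resampled empirical measures.

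**Theorem 2.** *Assume Condition 4 and (1).*

*(a) For every $\gamma>0$,*
$$\hat\psi-\psi=Z_n+O_p\big[n^\gamma\{\rho_2^2+(n\rho_2)^{-1}\}\big]+o_p(n^{-1/2}).$$

*(b) If Condition 5 also holds, there is $c>0$, depending only on $\epsilon$ and $\alpha$, such that*
$$\hat\psi-\psi=Z_n-B_n+O_p(\rho_2^2+n^{-c}B_n)+o_p(n^{-1/2}).$$
*The same expansion holds for $\hat\psi^c-\psi$ without the term $-B_n$.*

*(c) Under the respective conditions, the expansions of $\hat\psi-\psi$ in (a) and (b) hold for $\hat\psi^*-\psi$, with $Z_n^*$ in place of $Z_n$ and $2B_n$ in place of $B_n$. Probabilities refer jointly to the sample and the resample.*

**Corollary 1.** *Assume Condition 4 and (1). If $n^{-1/2+\epsilon}\le\rho_2\le n^{-1/4-\epsilon}$, then*
$$\sqrt n(\hat\psi-\psi)\rightsquigarrow\mathcal N(0,\sigma^2), \tag{2}$$
*and the bootstrap estimates this law consistently. If instead Condition 5 holds and $\rho_2=o_p(n^{-1/4})$, then:*

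*(i) The limit (2) holds if and only if $\sqrt n\rho_2\to\infty$ in probability.*

*(ii) For some $c'>0$, the corrected estimator satisfies (2) whenever $\rho_2\ge n^{-1/2-c'}$.*

*(iii) Suppose $\sqrt nB_n\to t\sigma$ in probability, with $0\le t<\infty$. The basic bootstrap interval has nominal limiting coverage. The percentile interval has limiting coverage $\Pr\{|\mathcal N(2t,1)|\le z\}$, where $z$ is the nominal two-sided critical value.*

For example, at $t=1$ the 95% percentile interval has limiting coverage of about 48%. The proofs are in Appendix D.

## Discussion

The two radii play different roles. Within (1), the first-stage radius does not affect the limiting variance. Setting it to zero gives consistency without any density assumption, and the bootstrap remains valid in the ranges of Corollary 1 despite the use of nearest neighbors. The second-stage radius must be much larger than the calipers that suffice for one-stage matching. When it is too small, Theorem 2(b) shows that the risk ratio is underestimated, which exaggerates a protective effect.

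The expansion also allows a comparison with IPTW. That estimator has the same case term, and its control term is $(A-\pi)(\int e^\Pi X\,dP_2)^\top\mathcal I^{-1}X$. Since $P\{\phi^{ctrl}(A-\pi)X\}=\int e^\Pi X\,dP_2$, this is the projection of $\phi^{ctrl}$ on the logistic scores. Under Condition 4, the limiting variance of matching is therefore at least that of IPTW.

Theorem 2 has limitations. It assumes a correct logistic model, and it excludes score densities with jumps and radii with $\rho_1/\rho_2\to\infty$. The bias constant and the exact threshold are established only under Condition 5. We do not claim that the restriction $\rho_2=o(n^{-1/4})$ is necessary.

## References

1. Rosenbaum PR, Rubin DB. The central role of the propensity score in observational studies for causal effects. *Biometrika*. 1983;70:41–55.
2. Robins JM. Comment on "Choice as an alternative to control in observational studies". *Stat Sci*. 1999;14:281–293.
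3. Månsson R, Joffe MM, Sun W, Hennessy S. On the estimation and use of propensity scores in case-control and case-cohort studies. *Am J Epidemiol*. 2007;166:332–339.
4. Jiang C, Talbot D, Carazo S, Schnitzer ME. A double machine learning approach for the evaluation of COVID-19 vaccine effectiveness under the test-negative design. arXiv:2310.04578.
5. Liu Y, Koushik A, Boileau P, et al. Causal inference via propensity scores for case–control studies. arXiv:2608.20080.
6. Abadie A, Imbens GW. Matching on the estimated propensity score. *Econometrica*. 2016;84:781–807.
7. He Y, Han F. On propensity score matching with a diverging number of matches. arXiv:2310.14142.
8. Kormos M, van der Pas S, van der Vaart A. Asymptotics of caliper matching estimators for average treatment effects. arXiv:2304.08373.
9. Viel S. Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
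10. Abadie A, Imbens GW. On the failure of the bootstrap for matching estimators. *Econometrica*. 2008;76:1537–1557.
11. Lin Z, Han F. On the consistency of bootstrap for matching estimators. arXiv:2410.23525.
12. Lin Z, Ding P, Han F. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*. 2023;91:2187–2217.
13. Cattaneo MD, Jansson M. Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica*. 2018;86:955–995.
14. Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
15. Greenland S, Mansournia MA, Altman DG. Sparse data bias: a problem hiding in plain sight. *BMJ*. 2016;352:i1981.
16. Jewell NP. On the bias of commonly used measures of association for 2×2 tables. *Biometrics*. 1986;42:351–358.
17. Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. *ESAIM Probab Stat*. 2005;9:323–375.
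18. Giné E, Latała R, Zinn J. Exponential and moment inequalities for U-statistics. In: *High Dimensional Probability II*. Birkhäuser; 2000:13–38.
19. de la Peña VH, Montgomery-Smith SJ. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann Probab*. 1995;23:806–816.
20. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press; 1998.

# Appendix

## A. Preliminary results

We use two published inequalities. The first is the Vapnik–Chervonenkis relative deviation bound (Theorem 5.1 of reference 17). Suppose a class of sets picks out at most $e^v$ subsets of any $2n$ points. Then, with probability at least $1-\zeta$, every set $E$ in the class satisfies
$$|\hat P(E)^{1/2}-P(E)^{1/2}|\le2\sqrt{\{v+\log(8/\zeta)\}/n}. \tag{A1}$$

The second is a weakened form of Theorem 3.3 of reference 18, combined with decoupling.<sup>19</sup> Let $O_1,\dots,O_n$ be i.i.d., and let the kernels $H_{ii'}$ have mean zero in each argument. For $t\ge1$ and a universal $C$, with probability at least $1-Ce^{-t}$,
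$$\Big|\sum_{i\ne i'}H_{ii'}(O_i,O_{i'})\Big|\le Ct^2\big(n\max\|H_{ii'}\|_2+\sqrt n\max\|H_{ii'}\|_\infty\big). \tag{A2}$$

Let $y_l$ be the scores of the untreated controls, and let $d(z)=\min_l|z-y_l|$. Write $K_1\varphi(z)$ for the average of $\varphi(y_l)$ over $|y_l-z|\le\max\{\rho_1,d(z)\}$. Write $K_2\varphi(x)$ for the average over $|y_l-x|\le\rho_2$, which is zero if this set is empty. For a measure $\nu$, and with the convention $1/0=0$, put
$$\lambda=\frac1n\sum_lm_l\delta_{y_l},\qquad F(x)=\hat\mu_0[x-\rho_2,x+\rho_2],$$
$$\hat w(x)=\frac{\lambda[x-\rho_2,x+\rho_2]}{F(x)},\qquad h_\nu(y)=\int_{|x-y|\le\rho_2}\frac{\nu(dx)}{F(x)}.$$
Here $\hat w(x)$ is the weight of an untreated case with score $x$, so $\hat D=\hat\mu_2(\hat w)$. Changing the order of summation gives
$$\lambda(\varphi)=\hat\mu_1(K_1\varphi),\qquad \nu(\hat w)=\lambda(h_\nu),\qquad \hat\mu_0(\varphi h_\nu)=\nu(K_2\varphi). \tag{A3}$$

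**Lemma 1.**

*(i) $K_1$ preserves monotonicity and does not increase total variation.*

*(ii) With suprema over closed intervals $I\ni y_l$,*
$$m_l\le2\sup_I\frac{\hat\mu_1(I)}{\hat\mu_0(I)},\qquad h_\nu(y_l)\le2\sup_I\frac{\nu(I)}{\hat\mu_0(I)}.$$

*(iii) $\hat\mu_0(|K_1\varphi|)\le2\hat\mu_0(|\varphi|)$.*

*Proof.* (i) The function $\max\{\rho_1,d(z)\}$ is 1-Lipschitz, so both ends of the matching window are nondecreasing in $z$. This gives monotonicity. The Jordan decomposition then gives the bound on variation.

(ii) Let $z^*$ be the largest treated score that is at least $y_l$ and is matched to $l$. Either $z^*-y_l\le\rho_1$, or $(y_l,z^*]$ contains no untreated control. In both cases, each treated control in $I=[y_l,z^*]$ that is matched to $l$ is matched to all untreated controls in $I$. Together they contribute at most $\hat\mu_1(I)/\hat\mu_0(I)$ to $m_l$. The left side is symmetric. For $h_\nu$, note that $F(x)\ge\hat\mu_0(I)$ for $x\in I$, where $I$ is either half of $[y_l-\rho_2,y_l+\rho_2]$.

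(iii) Use the last identity of (A3) and the bound on $h_\nu$, with $\nu=\hat\mu_0$ and $\rho_1$ in place of $\rho_2$. ∎

## B. Proof of consistency of the matching estimator

All limits are in probability, and $\lesssim$ hides a constant. Write $h=h_{\hat\mu_2}$, so that $\hat D=\lambda(h)$. It suffices to prove $\hat D\to D$.

For $1\le k\le n$, consider the sets $\{G\in U\}$ with $G\in\mathcal F_n$ and $U$ a union of at most $k$ intervals. They pick out at most $\exp\{v_n+Ck\log(en/k)\}$ subsets of $2N$ points. Apply (A1) with $\zeta=2^{-k}/n$. With probability tending to one, for all such $k$ and $U$ and for $i=0,1,2$,
$$|\hat\mu_i(U)^{1/2}-\mu_i(U)^{1/2}|\le\delta_k^{1/2},\qquad \delta_k=C\{v_n+k\log(en/k)\}/n. \tag{B1}$$
We work on this event.

**Step 1: small sets of donors contribute little.** Suppose that $k$ untreated controls have $m_l>2x$. By Lemma 1(ii), each lies in an interval with $\hat\mu_1(I)>x\hat\mu_0(I)$. A minimal subcover splits into two families of disjoint intervals. The union $U$ of one family contains $j\ge k/2$ untreated controls and consists of at most $j$ intervals.

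By (B1), $\mu_0(U)\lesssim\delta_j$. Condition 1 and (B1) then give $xj/n<\hat\mu_1(U)\lesssim\delta_j^a$. Since $\delta_j$ increases and $\delta_j/j$ decreases, the $k$th largest value of $1+m_l$ is $\lesssim(n/k)\delta_k^a$. In the same way, the $k$th largest value of $1+h(y_l)$ is $\lesssim(n/k)\delta_k^b$.

By the rearrangement inequality, every set $E$ of at most $\zeta n$ untreated controls satisfies
$$\frac1n\sum_{l\in E}(1+m_l)\{1+h(y_l)\}\lesssim\sum_{k\le\zeta n}\frac{n\delta_k^{a+b}}{k^2}\lesssim\frac{v_n^{a+b}}{n^{a+b-1}}+\int_0^\zeta t^{a+b-2}\log^{a+b}(e/t)\,dt. \tag{B2}$$
This vanishes as $n\to\infty$ and then $\zeta\to0$.

**Step 2: functions of moderate variation.** Let $0\le\varphi\le1$. If $\{\varphi>t\}$ consists of $k(t)$ intervals, then $\int_0^1k(t)\,dt\le\operatorname{TV}(\varphi)+1$. Integrating (B1) over the levels gives, for each $k\le n$,
$$|(\hat\mu_i-\mu_i)(\varphi)|\le2\delta_k^{1/2}+\{\operatorname{TV}(\varphi)+1\}/k.$$
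Call a random sequence of functions *regular* if it is uniformly bounded and has total variation $o_p(n)$. Take $k=\lceil\zeta n\rceil$ and let $\zeta\to0$. It follows that $(\hat\mu_i-\mu_i)(\varphi)\to0$ for regular $\varphi$.

**Step 3: first-stage weights act as odds.** Let $\varphi$ be regular and vanish above a fixed $T$, and suppose $\hat\mu_0(|K_1\varphi-\varphi|)\to0$. We claim that
$$\lambda(\varphi)-\hat\mu_0(e^y\varphi)\to0. \tag{B3}$$
For $T'>T$, the function $\tilde\varphi=1_{(-\infty,T']}K_1\varphi$ is regular by Lemma 1(i). By Condition 2,
$$\mu_1(\tilde\varphi)-\mu_0(e^y\tilde\varphi)=P\{(\pi-\hat\pi)(1+e^{\hat\Pi})\tilde\varphi(\hat\Pi)\}\to0.$$
Step 2 now gives $\hat\mu_1(\tilde\varphi)=\hat\mu_0(e^y\tilde\varphi)+o_p(1)=\hat\mu_0(e^y\varphi)+o_p(1)$. Finally,
$$|\lambda(\varphi)-\hat\mu_1(\tilde\varphi)|\lesssim\hat\mu_1(T',\infty)\le P_1(\Pi\ge T')+o_p(1).$$
Letting $T'\to\infty$ proves (B3).

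**Step 4: application to $h$.** Let $c_T$ equal one below $T-1$ and zero above $T$, and be linear in between. For fixed $R$ and $T'$, put $\varphi=c_T\min(h,R)1_{[-T',T]}$.

By Condition 3, the observed scores in $[-T',T]$ are covered by $o_p(n)$ disjoint cells of length at most $\rho_2$. These are grid intervals if $n\rho_2\to\infty$, and single points otherwise. Set $\varphi=0$ off the cells. On a cell, split the integral defining $h$ at a point of that cell. This writes $h$ as a sum of two nonnegative monotone functions, so $\min(h,R)$ has variation at most $2R$ there. Hence $\varphi$ is regular.

In case (a), $K_1\varphi=\varphi$ at every $y_l$, so (B3) applies.

In case (b), let $p_0$ and $p_2$ be the limiting densities. For $i=0,2$,
$$\int_{-T'}^T\sup_{|x-y|\le\rho_2}\Big|\frac{\hat\mu_i[x-\rho_2,x+\rho_2]}{2\rho_2}-p_i(y)\Big|\,dy\to0. \tag{B4}$$
To see this, first replace $\hat\mu_i$ by $\mu_i$. For each cell, choose a nearby window that nearly maximizes $|\hat\mu_i-\mu_i|$. The signed sum of the indicators of these windows is regular, so Step 2 controls the total error. Next replace $\mu_i$ by $p_i(y)\,dy$, using convergence in total variation. What remains tends to zero by $L^1$-continuity of translations.

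The value $h(y)$ lies between $\hat\mu_2[y-\rho_2,y+\rho_2]$ divided by the supremum and by the infimum of $F$ on that window, when the infimum is positive. By (B4), $h\to p_2/p_0$ in measure on $\{p_0>0\}\cap[-T',T]$. Thus $\varphi$ has a nonrandom limit in $L^1(p_0\,dy)$.

Choose a compactly supported Lipschitz function $\bar\varphi$ within $\zeta$ of this limit. Lemma 1(iii), Step 2 and convergence in total variation give
$$\hat\mu_0(|K_1\varphi-\varphi|)\le3\hat\mu_0(|\varphi-\bar\varphi|)+\rho_1\operatorname{Lip}(\bar\varphi)\le3\zeta+o_p(1).$$
So (B3) applies in case (b) as well.

**Step 5: removing the truncations.** Apply (B3) to the Lipschitz function $c_{1-T'}$. This gives $\lambda(-\infty,-T')\le e^{1-T'}+o_p(1)$, so we may let $T'\to\infty$ in Step 4. Since $\hat\mu_0(h)\le1$, at most $n/R$ untreated controls have $h>R$. By (B2) we may then let $R\to\infty$. With (A3), we obtain
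$$\lambda(c_Th)=\hat\mu_0(e^yc_Th)+o_p(1)=\hat\mu_2(e^yc_T1_{\{F>0\}})+o_p(1).$$

Unmatched cases in $[-T',T]$ lie in cells with no untreated control. By Step 2, the union of these cells has $\mu_0$-mass $o_p(1)$. By Condition 1 and Step 2, its $\hat\mu_2$-mass is also $o_p(1)$. Cases below $-T'$ contribute at most $e^{-T'}$. Since $\hat\pi\to\pi$ in $P_2$-measure,
$$\lambda(c_Th)\to\int e^\Pi c_T(\Pi)\,dP_2.$$
Finally, $\hat\mu_0(T-1,\infty)\le P_0(\Pi\ge T-1)+o_p(1)$. By (B2) we may let $T\to\infty$, which gives $\hat D\to D$. ∎

## C. Proof of sharpness of the consistency conditions

In each example $\boldsymbol C=\Pi$ is scalar, so $dP_1=e^t\,dP_0$. We scale $P_0$ so that $P_0+P_1$ has mass one. The mass of $Q$ outside $P_2$ is assigned to treated cases.

**(i)** First suppose that $\max(\rho_1,\rho_2)\ge c>0$ along a subsequence. Take $P_0$ uniform on $[0,c]$ and $P_2$ uniform on $[c/2,c]$. Every case weight is at most the ratio of treated to untreated controls. This ratio tends to the mean of $e^t$ on $[0,c]$, which is smaller than its mean on $[c/2,c]$. So $\hat D\not\to D$.

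Next suppose that $n\rho_2\le c$ along a subsequence. Give $P_2$ density $1/2$ on $[0,1]$, so that $D>1/2$. Take $P_0$ uniform on $[-\ell,1]$, with $\ell$ so large that $P(A=1)\le1/(4c)$. Since $\hat w(x)\le\sum_lm_l1\{|x-y_l|\le\rho_2\}$, we have $E\hat D\le n\rho_2P(A=1)\le1/4$. So $\hat D\not\to D$.

**(ii)** For $k\ge1$, put $t_k=(2k^2-k)\log2$ and $t_k'=2k^2\log2$. Give each point $P_0$-mass $c\,16^{-k^2}$, and give $t_k$ the $P_2$-mass $4^{-k^2}$. Then $D=\sum_k2^{-k}=1$. A set whose least index is $k$ has $P_0$-mass at least $c\,16^{-k^2}$, while its $P_1$- and $P_2$-masses are $O(4^{-k^2})$. The overlap inequalities therefore hold with $a=b=1/2$.

Take radii below $\log2$ and $n=16^{k^2}$. With probability tending to $ce^{-2c}$, exactly one untreated control is at $t_k$ and none is above it. This control receives the weight of all $\{c+o_p(1)\}4^{k^2}$ treated controls at $t_k'$. The cases at $t_k$ then contribute at least $c+o_p(1)$ to $\hat D$. For every fixed $j$, the cases at $t_1,\dots,t_j$ contribute $1-2^{-j}+o_p(1)$. Hence $\hat D>1+c/2$ with probability bounded away from zero.

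**(iii)** Take $P_0$ and $P_2$ uniform on $[0,1]$, and $\rho_1=\rho_2=\rho=1/(4\lceil\sqrt n\rceil)$. Let $\hat\Pi$ map the three thirds of each block $[4j\rho,4(j+1)\rho)$ to $4j\rho$, $(4j+1)\rho$ and $(4j+2)\rho$. Conditions 1–3 hold with $\mathcal F_n=\{\hat\Pi\}$, and no match crosses blocks with probability tending to one.

By Chernoff's bound, all counts are $1+o_p(1)$ times their means, uniformly. Relative to the odds in the block, the first-stage weights therefore tend to $(5/6,\,4/3,\,5/6)$. The case weights tend to $(13/12,\,1,\,13/12)$, whose mean is $19/18$. Thus $\hat D\to19D/18$. ∎

## D. Proof of the expansion of the matching estimator

### D.1 Notation

Write $\rho=\rho_2$. We study matching on $\theta^\top X$, uniformly over $\theta\in\Theta$ and radii satisfying (1), and omit the subscript $\theta$. Thus $\mu_0,\mu_1,\mu_2$ have densities $f$, $wf$ and $gf$. Put $\xi_i=\hat\mu_i-\mu_i$ and $D(\theta)=\int gwf$.

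Under Condition 5, let $T$ be a constant that bounds all scores. Otherwise let $T=C\sqrt{\log n}$, with $C$ so large that $\int_{|t|>T}w\,d\mu_2\le1/n$ and all observed scores lie in $[-T,T]$ with probability $1-O(1/n)$. Put $I_T=[-T-1,T+1]$. In the deterministic bounds below, $\lesssim$ and $O(\cdot)$ hide a constant under Condition 5, and a factor $\exp(C\sqrt{\log n})=n^{o(1)}$ otherwise.

By (A1), with probability at least $1-C/n$, all intervals $I$ and all $\theta$ satisfy
$$|\hat\mu_i(I)^{1/2}-\mu_i(I)^{1/2}|\le\delta^{1/2},\qquad \delta=C(\log n)/n. \tag{D1}$$
Applying (A1) conditionally on the data, and then the triangle inequality, gives (D1) for the bootstrap measures with the same $\mu_i$. Sections D.2 and D.3 are deterministic given (D1) and the range of the scores. They therefore apply to both samples.

Fix a small $\gamma\in(0,\epsilon/2)$ and put
$$\beta=\rho^2+\delta/\rho,\qquad \eta=n^\gamma\beta,\qquad \chi_j(t)=(1-|t/\rho-j|)_+ .$$
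Keep the $O(1/\rho)$ indices $j$ for which $\{\chi_j>0\}$ meets $I_T\cap\{f>0\}$. These tent functions sum to one on that set and, almost surely, at every observed score. Let $f_j,w_j,g_j$ denote values at $j\rho$.

Call $j$ *dense* if $f_j\ge\eta$ and *sparse* if $f_j<2\eta$. Put $a_j=\min\{1,(f_j/\eta-1)_+\}$. Then $a_j>0$ only for dense $j$, and $a_j<1$ only for sparse $j$. Let $\omega$ be $\rho$ times the number of sparse indices.

Since $\sqrt f$ is Lipschitz, $f\lesssim\eta$ on a sparse tent. Its masses under $\mu_i$ and $\hat\mu_i$ are therefore $O(\rho\eta)$. We always have $\omega\lesssim1$, and Condition 5 gives $\omega\lesssim\eta^\alpha+\rho$.

In this appendix $h=h_{\mu_2}$. Lemma 1(ii), applied within $I_T$, and (D1) give
$$m_l+h(y_l)+\hat w(x)\lesssim\log n. \tag{D2}$$

Finally, let $U_r\varphi(z)$ be the Lebesgue average of $\varphi$ on $[z-r,z+r]$, with $U_0$ the identity. Then $U_r^2$ is convolution with $\Lambda_r(t)=(2r-|t|)_+/(4r^2)$, where $\Lambda_0$ is a point mass.

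### D.2 Local expansion

Fix a dense $j$, and put $s=\rho/\sqrt{f_j}$ and $u=\sqrt{\beta/f_j}$. Then $\rho\lesssim s\le u\le n^{-\gamma/2}$.

In this section only, take $j\rho$ as the origin, $\rho$ as the unit of length and $\rho f_j$ as the unit of mass. The radii become $r=\rho_1/\rho\le M$ and $1$. On any fixed bounded range, the three densities are $1+O(s)$, $w_j+O(s)$ and $g_j+O(s)$. The functions $w$ and $g$ are $O(\rho)$-Lipschitz there. For an interval $I$ in this range, (D1) and integration by parts give
$$\Big|\int_I\varphi\,d\xi_i\Big|\lesssim\{\sup_I|\varphi|+\operatorname{TV}_I(\varphi)\}\,(u|I|^{1/2}+u^2). \tag{D3}$$
The same bound holds with $\hat\mu_0$ minus Lebesgue measure in place of $\xi_i$.

**Lemma 2.** *Let $\varphi$ be 1-Lipschitz, and put $\Gamma(\varphi)=\lambda(\varphi)-\hat\mu_0(w\varphi)$.*

*(i) On bounded ranges, $K_1\varphi-U_r\varphi=O(u\sqrt r+u^2)$ and $K_2\varphi-U_1\varphi=O(u)$.*

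*(ii) If $\varphi$ vanishes outside $[-3,3]$, then*
$$\Gamma(\varphi)=\xi_1(U_r\varphi)-w_j\xi_0(U_r^2\varphi)+O(s+u^{3/2})=O(u).$$

*(iii) On $[-1,1]$, $\hat w=w_j+O(u^{1/2})$.*

*(iv) With $\varphi_j=\chi_j\,(\Lambda_1*\xi_0)$,*
$$\Gamma\{\chi_j(h-g)\}=g_j\{w_j\xi_0(U_r^2\varphi_j)-\xi_1(U_r\varphi_j)\}+O(us+u^{5/2}),$$
*and the leading term is $O(u^2)$.*

*Proof.* (i) Put $\Phi=K_1\varphi-U_r\varphi$. By (D3), there is $C_1\lesssim1$ such that $\hat\mu_0(I)\ge|I|/2$ whenever $|I|\ge C_1u^2$. If $r<C_1u^2$, all matches lie within distance $C_1u^2$, so $\Phi=O(u^2)$.

Otherwise the window at $z$ is $[z-r,z+r]$ and has mass at least $r$. On it, $\varphi-U_r\varphi(z)$ has Lebesgue integral zero, and its supremum and variation are $O(r)$. Now (D3) gives the claim. The argument for $K_2$ is the case $r=1$.

(ii) We have $\lambda(\varphi)=\hat\mu_1(U_r\varphi)+\hat\mu_1(\Phi)$. There are untreated controls in $(3,4)$ and in $(-4,-3)$, so $\Phi$ vanishes outside $[-M-4,M+4]$.

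The functions $\mathrm{id}\pm\varphi$ are nondecreasing. By Lemma 1(i), the variation of $K_1\varphi$ on an interval is at most the increment of $K_1\mathrm{id}$. By part (i), $\Phi$ thus has supremum and variation $O(u)$ on each interval of length $u$. Summing (D3) over $O(1/u)$ such intervals gives $\xi_1(\Phi)=O(u^{3/2})$. Hence
$$\hat\mu_1(\Phi)=w_j\int\Phi+O(u^{3/2}).$$

For $r>0$, put $\hat f(z)=\hat\mu_0[z-r,z+r]/(2r)$. Fubini's theorem gives the exact identity
$$\int\Phi\hat f=\hat\mu_0(\varphi-U_r^2\varphi).$$
The nearest-neighbor rule does not affect this identity, because it operates only where $\hat f=0$.

If $r>u^2$, then $\Phi=O(u\sqrt r)$ and $\hat f-1=O(u/\sqrt r)$. If $r\le u^2$, then $\Phi=O(u^2)$, and $|\hat f-1|$ has integral $O(1)$ over the support of $\Phi$. In both cases
$$\int\Phi=\hat\mu_0(\varphi-U_r^2\varphi)+O(u^2).$$
This also holds for $r=0$, by part (i). Combining these displays gives
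$$\Gamma(\varphi)=\hat\mu_1(U_r\varphi)-w_j\hat\mu_0(U_r^2\varphi)+O(s+u^{3/2}).$$
The population part of the right side is $O(s)$. The remaining part is $O(u)$ by (D3).

(iii) Bound the indicator of $[x-1,x+1]$ above and below by trapezoids of slope $u^{-1/2}$. Part (ii) gives $\lambda[x-1,x+1]=2w_j+O(u^{1/2})$, while $F(x)=2+O(u)$.

(iv) We have $F(x)/2=1+\xi_0[x-1,x+1]/2+O(s)$. Expanding its reciprocal gives
$$h=g_j-g_j\Lambda_1*\xi_0+U_1R,\qquad R=O(s+u^2).$$
The operator $U_1$ maps a function bounded by $x$ to one that is bounded by $x$ and $x$-Lipschitz. So $\varphi_j$ is $O(u)$-Lipschitz, and $\chi_j(h-g)+g_j\varphi_j$ is $O(s+u^2)$-Lipschitz. Apply (ii) to each of these functions. ∎

### D.3 Summation over the score axis

We return to the original units. By (A3),
$$\mu_2(\hat w)=\hat\mu_1(K_1g)+\mu_2(K_2w)-\hat\mu_0(gw)+\Gamma(h-g). \tag{D4}$$

First replace $K_1g$ by $U_{\rho_1}g$ and $K_2w$ by $U_\rho w$ on $I_T$. By Lemma 2(i), a dense tent contributes an error $O(\rho f_j\cdot\rho u)=O(\rho^2\sqrt\beta)$. A sparse tent contributes $O(\rho\eta)$. The total error is $O(\rho\sqrt\beta+\eta\omega)$.

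Next remove the Lebesgue averages. For compactly supported $p$ of bounded variation,
$$\Big|\int p(x)\{\varphi(x+t)+\varphi(x-t)-2\varphi(x)\}\,dx\Big|=\Big|\int\{p(x)-p(x+t)\}\{\varphi(x+t)-\varphi(x)\}\,dx\Big|\le t^2\operatorname{TV}(p)\operatorname{Lip}(\varphi).$$
With $p=wf1_{I_T}$ and $p=gf1_{I_T}$, this bounds the population errors by $O(\rho^2)$. The function $U_{\rho_1}g-g$ is $O(\rho)$ and $O(1)$-Lipschitz. Integration by parts on intervals of length $\rho$ therefore bounds its $\xi_1$-integral over $I_T$ by $O(\sqrt{\delta\rho})=O(\rho\sqrt\beta)$.

Finally, write $\Gamma(h-g)=\sum_j\{a_j+(1-a_j)\}\,\Gamma\{\chi_j(h-g)\}$. By (D2), the terms with $1-a_j$ total $O(\eta\omega\log^2n)$. To the others we apply Lemma 2(iv), noting that $f_jus=\rho\sqrt\beta$ and $f_ju^2=\beta$. Then (D4) becomes
$$\mu_2(\hat w)=D(\theta)+\xi_1(g)-\xi_0(gw)+V+O(\Delta), \tag{D5}$$
where
$$\Delta=\rho\sqrt\beta+\beta n^{-\gamma/4}+\eta\omega\log^2n,$$
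$$V=\sum_j\frac{a_jg_j}{f_j}\{w_j\xi_0(U_{\rho_1}^2\varphi_j)-\xi_1(U_{\rho_1}\varphi_j)\},\qquad \varphi_j=\chi_j\,(\Lambda_\rho*\xi_0).$$
Lemma 2(iv) also gives $|V|\lesssim\beta$.

### D.4 Sampling of cases and estimation of the score

Set $\theta=\hat\theta$. We have $\hat D=\mu_2(\hat w)+\xi_2(w)+\xi_2(\hat w-w)$. By Lemma 2(iii) and (D2), uniformly in the radii,
$$\hat\mu_2\{(\hat w-w)^21_{I_T}\}\lesssim n^{-\gamma/2}+\eta\log^2n. \tag{D6}$$
The right side is at most a negative power of $n$.

Condition on the controls, which fixes $\hat\theta$. As the radii vary, the vector of case weights takes at most $(n^2+1)(nN_1+1)$ values. For a set of $k$ vectors, the expected maximum Rademacher sum is at most $\sqrt{2\log k}$ times their largest Euclidean norm.<sup>17</sup> Symmetrization and (D6) therefore give
$$\sup_{\rho_1,\rho_2}|\xi_2\{(\hat w-w)1_{I_T}\}|=o_p(n^{-1/2}).$$
Here (D2) handles the event, of probability at most $C/n$, on which (D1) fails for the cases. The part outside $I_T$ is negligible by the choice of $T$.

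For the bootstrap, split $\hat\mu_2^*-\mu_2$ into $\hat\mu_2^*-\hat\mu_2$ and $\hat\mu_2-\mu_2$. Apply the same argument to each part, conditioning on the controls and their resample. For the first part, condition also on the original cases.

The functions $w_\theta(\theta^\top X)$, $g_\theta(\theta^\top X)$ and their product are Lipschitz in $\theta$, with the square-integrable coefficient $Ce^{C|X|}$. After multiplication by $A$ or $1-A$ they form Donsker classes, and their bootstrap processes converge as well (Example 19.7 and Theorem 23.7 of reference 20). We may thus replace $\hat\theta$ by $\theta_0$ in the three linear terms, at a cost $o_p(n^{-1/2})$.

With $\Pi_\theta=\theta^\top X$, the definitions of $g_\theta$ and $w_\theta$ give
$$D(\theta)-D=\int(e^{\Pi_\theta}-e^\Pi)\{dP_2-g_\theta(\Pi_\theta)\,dP_0\}=\dot D^\top(\theta-\theta_0)+o(|\theta-\theta_0|).$$
The last step is dominated convergence. The standard logistic expansion is
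$$\hat\theta-\theta_0=\mathcal I^{-1}\hat P\{(A-\pi)X\}+o_p(n^{-1/2}),$$
and likewise for the resample. Since $A-(1-A)e^\Pi=(A-\pi)/(1-\pi)$, we obtain
$$\hat Q(A=1)-\psi\hat D=DZ_n-\psi V+O(\Delta)+o_p(n^{-1/2}). \tag{D7}$$
The same expansions show that $\hat D/D-1$ is bounded in probability by a negative power of $n$.

Now $|V|+\Delta\lesssim n^\gamma\beta\log^2n$, and $\gamma$ is arbitrarily small. Dividing (D7) by $\hat D$ proves Theorem 2(a) and its bootstrap version.

### D.5 The sparse-data bias

Assume Condition 5, and take $\gamma=\epsilon\min(\alpha,1)/8$. Since $\omega\lesssim\eta^\alpha+\rho$, there is $c>0$ such that
$$\Delta\lesssim\rho^2+n^{-c}/(n\rho)+o(n^{-1/2}).$$
It remains to evaluate $V$.

Write the control empirical measure as $n^{-1}\sum_iW_i\delta_{O_i}$, where $O_i=(\boldsymbol C_i,A_i)$. For the original sample, $W_i=1$. For the bootstrap, the $W_i$ are multinomial and independent of the data. With probability tending to one, $\max_iW_i\le\log n$. The mean $\bar W=n^{-1}\sum_iW_i^2$ equals $1$ for the original sample and $2+O_p(n^{-1/2})$ for the bootstrap.

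For observations $o,o'$ with scores $y,y'$ and treatments $A,A'$, define
$$H(o,o')=(1-A)\sum_j\frac{a_jg_j}{f_j}\Big[\{(1-A')w_jU_{\rho_1}^2-A'U_{\rho_1}\}\{\chi_j\Lambda_\rho(\cdot-y)\}\Big](y').$$
Let $H^\circ$ be $H$ centered in both arguments under $P$. Since $\sum_iW_i=n$,
$$V=n^{-2}\sum_{i,i'}W_iW_{i'}H^\circ(O_i,O_{i'}).$$

The $j$th summand of $H$ is $O\{1/(\rho f_j)\}$. It vanishes unless both scores lie within $O(\rho)$ of $j\rho$, which has probability $O(\rho f_j)$ for each. At any pair of observations, only $O(1)$ summands are nonzero. Consequently,
$$|H^\circ-H|\lesssim1,\qquad \|H^\circ\|_2\lesssim\rho^{-1/2},\qquad \|H^\circ\|_\infty\lesssim\frac1{\rho\eta}\lesssim n^{1-\gamma}.$$

Condition on the $W_i$ and fix $(\theta,\rho_1,\rho)$. Apply (A2) to the off-diagonal terms, with $t$ a multiple of $\log n$, and Hoeffding's inequality to the diagonal. For any fixed $k$, except with probability $O(n^{-k})$,
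$$\Big|V-\frac{\bar W}n\,P\{H(O,O)\}\Big|\lesssim\log^4n\,\Big(\frac{\sqrt\rho}{n\rho}+n^{-1/2-\gamma}\Big). \tag{D8}$$

The sum defining $H$ may be extended to all integers $j$, since the added $a_j$ vanish. The vector $X$ is bounded, and $\rho$ and $\eta$ are at least $1/n$. Hence $H$ is Lipschitz in $(\theta,\rho_1,\rho)$, with a constant polynomial in $n$. A union bound over a net of polynomial size makes (D8) uniform in these parameters.

On the diagonal, the term of $H$ containing $A'$ vanishes. Near a dense tent, $f=f_j\{1+O(n^{-\gamma/2})\}$. Therefore
$$P\{H(O,O)\}=\{1+O(n^{-\gamma/2})\}\Big(\int\Lambda_{\rho_1}\Lambda_{\rho_2}\Big)\,\rho\sum_ja_jg_jw_j .$$
Since $\int|t|\Lambda_r(t)\,dt=2r/3$,
$$\int\Lambda_{\rho_1}\Lambda_{\rho_2}=\frac{2\rho_+-2\rho_-/3}{4\rho_+^2}=\frac\kappa{2\rho_2}.$$

The Riemann sum $\rho\sum_ja_jg_jw_j$ equals $\int_{\{f>0\}}gw+O(\rho+\omega)$. Where exactly one of $f_\theta$ and $f_{\theta_0}$ vanishes, the other is $O(|\theta-\theta_0|^2)$. By Condition 5, this set has measure $O(|\theta-\theta_0|^{2\alpha})$. At the fitted coefficient, the Riemann sum is thus $J+O_p(n^{-c})$, after decreasing $c$ if necessary. We conclude that
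$$V=\bar W\,\frac{\kappa J}{2n\rho_2}\{1+O_p(n^{-c})\}+o_p(n^{-1/2}).$$
Here $J>0$, and $\kappa$ is bounded above and away from zero under (1). Substitution in (D7) proves the expansions of $\hat\psi$ and $\hat\psi^*$ in parts (b) and (c).

The correction reduces $\hat D$ by $\kappa\,\hat\mu_2\{\hat w/(nF+\kappa)\}$. On a dense tent,
$$\hat w=w_j+O(u^{1/2}),\qquad nF+\kappa=2n\rho f_j\{1+O(u)\},\qquad \hat\mu_2(\chi_j)=\rho f_j\{g_j+O(u)\}.$$
Sparse tents contribute $O(\eta\omega\log n)=O(\Delta)$. Summing with the weights $a_j$ shows that the reduction is
$$\frac{\kappa\{J+O_p(n^{-c})\}}{2n\rho_2}+O(\Delta).$$
This cancels the leading term of $V$ and completes the proof of Theorem 2. ∎

### D.6 Proof of Corollary 1

By the central limit theorem and its bootstrap version, $\sqrt nZ_n$ and, conditionally, $\sqrt n(Z_n^*-Z_n)$ converge in law to $\mathcal N(0,\sigma^2)$. The first assertion follows from Theorem 2(a) and (c) with $\gamma<\epsilon$.

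(i) Theorem 2(b) gives $\sqrt n(\hat\psi-\psi)=\sqrt nZ_n-R_n+o_p(1)$. Here $R_n=\sqrt nB_n\{1+o_p(1)\}$ may be taken nonnegative, and it has exact order $1/(\sqrt n\rho_2)$. This proves sufficiency. Conversely, (2) implies
$$E\{\arctan(\sqrt nZ_n)-\arctan(\sqrt nZ_n-R_n)\}\to0.$$
The integrand is nonnegative and $\sqrt nZ_n$ is tight, so $R_n\to0$ in probability.

(ii) Apply Theorem 2(b) with $\epsilon=1/4$, and take $c'<\min(c,1/4)$.

(iii) The limit of $\sqrt n(\hat\psi-\psi)$ is $\mathcal N(-t\sigma,\sigma^2)$. Subtracting the expansions in (b) and (c) shows that $\sqrt n(\hat\psi^*-\hat\psi)$ has the same conditional limit. The basic interval is therefore valid. The endpoints of the percentile interval are
$$\psi+Z_n-2B_n\pm z\sigma/\sqrt n+o_p(n^{-1/2}),$$
which gives the stated coverage. ∎
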